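\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Optimality of Likelihood Ratio Quantizers
over Binary Symmetric Channels with a Noisier Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Nadendla and Varshney
on distributed detection with an eavesdropper (Eve). A sensor's bit reaches
the fusion center (FC) and Eve over binary symmetric channels, and Eve's
channel is strictly noisier. The theorem states that, outside trivial cases,
a binary quantizer which maximizes the Kullback-Leibler (KL) Divergence at
the FC under a limit on the KL Divergence at Eve is a likelihood ratio test,
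possibly randomized at its threshold. We write the two divergences as
integrals against two weights whose ratio is strictly convex. It follows in
a few lines that every stationary point of the FC's divergence along a level
curve of Eve's divergence is a strict local minimum. This replaces the
convexity claim behind the original proof, which we show by an example does
not always hold.
\end{abstract}

\begin{IEEEkeywords}
Distributed Detection, Eavesdroppers, Kullback-Leibler Divergence,
Likelihood Ratio Tests, Secrecy.
\end{IEEEkeywords}


\section{Introduction}

In a distributed detection network, sensors compress their observations and
report to a fusion center (FC), which decides between two hypotheses
\cite{Varshney}. When the design metric is the Kullback-Leibler (KL)
Divergence at the FC, it is classical that likelihood ratio tests (LRTs) are
optimal sensor quantizers \cite{Tsitsiklis}. A constraint on what an
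eavesdropper (Eve) may learn changes the problem, because the feasible set
acquires extreme points that are not LRTs.

Several authors have studied such constraints (see \cite{Survey} for a
survey). Marano \emph{et al.} in \cite{Marano} designed censoring rules
against an Eve who sees only whether a sensor transmits. Li \emph{et al.} in
\cite{Li-Bayes,Li-NP} proved that LRTs are optimal in two-sensor networks
where Eve's Bayes risk or detection probability is constrained. In
\cite{Guo}, Guo \emph{et al.} analyzed the largest achievable ratio between
the performances of the FC and Eve. For a constraint on Eve's KL Divergence,
the optimality of LRTs was conjectured by Nadendla \emph{et al.} in
\cite{NCV}. In the case of binary symmetric channels (BSCs), with Eve's
channel the noisier one, it is the main theorem of Nadendla and Varshney
\cite[Theorem 1]{NV}.\footnote{All statements about \cite{NV} refer to its
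arXiv version.}

The argument in \cite{NV} is the only earlier one known to us. It sets out
to show that the FC's divergence is a convex function of the false-alarm
probability along Eve's constraint curve. To do so, it computes the second
derivative of that curve, bounds its slope, and estimates a rational
expression separately on three regions. A noisy channel to the FC and an
inactive constraint are then treated as further cases.

In this paper, we keep from \cite{NV} the idea of moving along Eve's curve,
but we examine the second derivative only where the first one vanishes. Once
the divergences are written as integrals, the second derivative at such a
point is a sum of two positive terms, and no estimates are needed. The
integral formula is standard. It is Taylor's remainder for the binary
entropy, it is familiar from scoring rules \cite{Schervish}, and it is the
binary case of an identity in \cite{NS}. Comparing the second derivatives of
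the entropy before and after a BSC, which is what our ratio of weights does,
is also an old device \cite{WW}. Our contribution is the use of these tools
in Proposition \ref{prop}.

The rest of the paper has four sections. Section \ref{sec:model} fixes the
model. Section \ref{sec:identical} proves the theorem, and then shows that
the convexity asserted in \cite{NV} can fail and that the theorem does not
extend to an Eve with the better channel. Section \ref{sec:general} draws a
consequence for non-identical sensors, and Section \ref{sec:conclusion}
concludes.


\section{System Model and Problem Formulation}
\label{sec:model}

Consider $N$ sensors whose observations are independent across sensors and
i.i.d.\ in time, given the hypothesis $H_0$ or $H_1$. We describe one sensor
and omit its index. Its observation $r$ has density $p_j$ under $H_j$. A
\emph{quantizer} is a measurable function $\gamma$ with values in $[0,1]$,
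where $\gamma(r)$ is the probability of sending the bit $1$. Its
\emph{operating point} consists of the false-alarm and detection
probabilities
\[
 x=\int\gamma\,p_0, \qquad y=\int\gamma\,p_1 .
\]
The set $\Gamma\subseteq[0,1]^2$ of all operating points is convex and
compact \cite[Section 3.2]{LR}. It contains the diagonal $y=x$, which is
attained by the constant quantizers.

A quantizer is an \emph{LRT} if, for some $\lambda\in[0,\infty]$,
\[
 \gamma(r)=
 \begin{cases}
  1, & p_1(r)/p_0(r)>\lambda,\\
  0, & p_1(r)/p_0(r)<\lambda,
 \end{cases}
\]
almost surely under both hypotheses. Ties may be randomized. If the
likelihood ratio has no point masses under either hypothesis, an LRT is thus
an ordinary threshold rule.

The bit reaches the FC and Eve through BSCs with transition probabilities
$\rho_{fc}$ and $\rho_e$. As in \cite[Section I]{NV}, Eve's channel is the
noisier one:
\begin{equation}
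 0\le\rho_{fc}<\rho_e<\tfrac12 .
 \label{eq:order}
\end{equation}
A BSC with transition probability $\rho$ turns a probability $t$ into
$\hat t=\rho+(1-2\rho)t$. The KL Divergence at its output, in nats, is
\begin{equation}
 D_\rho(x,y)=\hat x\log\frac{\hat x}{\hat y}
 +(1-\hat x)\log\frac{1-\hat x}{1-\hat y}.
 \label{eq:KL}
\end{equation}
We write $D_{FC}=D_{\rho_{fc}}$ and $D_E=D_{\rho_e}$. Both vanish exactly
when $x=y$. Complementing the bit sends $(x,y)$ to $(1-x,1-y)$ and changes
neither divergence, so we always label the bit so that $x\le y$. The
resulting part of $\Gamma$, between the diagonal and the LRT curve, is the
region searched in \cite{NV}.

By Stein's Lemma \cite{Cover}, the sums $\mathcal D_{FC}=\sum_i D_{FC_i}$ and
$\mathcal D_E=\sum_i D_{E_i}$ over the sensors are the exponents of the miss
probabilities at the two receivers. This leads to the following design
problem.

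\begin{problem}
\label{prob:general}
Maximize $\mathcal D_{FC}$ over $\gamma_1,\dots,\gamma_N$, subject to
$\mathcal D_E\le\alpha$.
\end{problem}


\section{Optimal Quantizers in the Presence of Identical Sensors and Channels}
\label{sec:identical}

In this section, all sensors share the same densities, channels and
quantizer. With $\tilde\alpha=\alpha/N$, Problem \ref{prob:general} becomes a
problem for a single sensor.

\begin{problem}
\label{prob:identical}
Maximize $D_{FC}$ over $\gamma$, subject to $D_E\le\tilde\alpha$.
\end{problem}

We first recall the geometric form of the Neyman-Pearson lemma.

\begin{lemma}
\label{lem:NP}
A quantizer with $x<y$ is an LRT if and only if $(x,y)$ lies on the boundary
of $\Gamma$.
\end{lemma}

\begin{proof}
For $a,b\ge0$, not both zero, the maximizers of
$by-ax=\int\gamma\,(bp_1-ap_0)$ are exactly the LRTs with threshold $a/b$.
Hence LRTs lie on the boundary. Conversely, a boundary point of the convex
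set $\Gamma$ maximizes $by-ax$ for some $(a,b)\ne(0,0)$. If $x<y$, comparison
with the points $(x,x)$ and $(y,y)$ of $\Gamma$ gives $b\ge0$ and $a\ge0$.
\end{proof}

Our task is therefore to exclude the interior of $\Gamma$. For this purpose,
we write both divergences as integrals.

\begin{lemma}
\label{lem:int}
Under \eqref{eq:order}, there are smooth positive functions $w$ and $\kappa$
on $(0,1)$, with $\kappa$ strictly convex, such that for $x\le y$,
\begin{equation}
 \begin{aligned}
  D_E(x,y)&=\int_x^y (t-x)\,w(t)\,dt,\\
  D_{FC}(x,y)&=\int_x^y (t-x)\,\kappa(t)\,w(t)\,dt .
 \end{aligned}
 \label{eq:int}
\end{equation}
\end{lemma}

\begin{proof}
Put $c=\rho(1-\rho)/(1-2\rho)^2$, so that
$\hat y(1-\hat y)=(1-2\rho)^2[y(1-y)+c]$. Then $D_\rho(x,x)=0$ and
\[
 \frac{\partial D_\rho}{\partial y}
 =(1-2\rho)\frac{\hat y-\hat x}{\hat y(1-\hat y)}
 =\frac{y-x}{y(1-y)+c}.
\]
Let $c_{fc}$ and $c_e$ be the values of $c$ for the two channels. Integrating
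in $y$ gives \eqref{eq:int} with
\begin{equation}
 w(t)=\frac1{t(1-t)+c_e},\quad
 \kappa(t)=1+\frac{c_e-c_{fc}}{t(1-t)+c_{fc}} .
 \label{eq:weights}
\end{equation}
By \eqref{eq:order}, $c_e>c_{fc}\ge0$. The reciprocal of a positive, strictly
concave function is strictly convex, so $\kappa$ is strictly convex.
\end{proof}

The following proposition is the main step of the proof.

\begin{prop}
\label{prop}
Under \eqref{eq:order}, the restriction of $D_{FC}$ to a level set of $D_E$
has no local maximum in the region $0<x<y<1$.
\end{prop}

\begin{proof}
By \eqref{eq:int}, $\partial_x D_E=-\int_x^y w(t)\,dt$ and
$\partial_y D_E=(y-x)w(y)>0$. Near any of its points in the region, the level
set is therefore a smooth graph $y=y(x)$, with
\begin{equation}
 (y-x)\,w(y)\,y'=\int_x^y w(t)\,dt .
 \label{eq:slope}
\end{equation}
In particular, $y'>0$. Let $F(x)=D_{FC}(x,y(x))$. By \eqref{eq:int} and
\eqref{eq:slope},
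\begin{align}
 F'&=(y-x)\,\kappa(y)\,w(y)\,y'-\int_x^y\kappa(t)\,w(t)\,dt \notag\\
   &=\int_x^y[\kappa(y)-\kappa(t)]\,w(t)\,dt .
 \label{eq:F1}
\end{align}
The last integrand vanishes at $t=y$, so differentiating again gives
\begin{equation}
 F''=[\kappa(x)-\kappa(y)]\,w(x)+\kappa'(y)\,y'\int_x^y w(t)\,dt .
 \label{eq:F2}
\end{equation}

Suppose that $F'=0$. By \eqref{eq:F1}, $\kappa(t_0)=\kappa(y)$ for some $t_0$
with $x<t_0<y$. Since $\kappa$ is strictly convex, this forces
$\kappa(x)>\kappa(y)$ and $\kappa'(y)>0$. Both terms in \eqref{eq:F2} are
then positive. Hence every stationary point of $F$ is a strict local minimum.
\end{proof}

We now obtain the theorem. Part (b) is Theorem 1 of \cite{NV}.

\begin{thrm}
\label{thm}
Let $0\le\rho_{fc}<\rho_e<\frac12$.
\begin{itemize}
\item[(a)] If a quantizer with $x<y$ is not an LRT, then some LRT has the
same $D_E$ and a strictly larger $D_{FC}$.
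\item[(b)] If $\tilde\alpha>0$ and the distributions $p_0$ and $p_1$ differ,
then every solution of Problem \ref{prob:identical} is an LRT. The same holds
when the constraint is $D_E=\tilde\alpha$.
\end{itemize}
\end{thrm}

\begin{proof}
(a) Let $\beta>0$ be the value of $D_E$ for the given quantizer, and let
\[
 K=\{(x,y)\in\Gamma \mid x\le y,\ D_E(x,y)=\beta\}.
\]
Since $\rho_e>0$, $D_E$ is continuous, so $K$ is compact. As $K$ avoids the
diagonal, \eqref{eq:KL} shows that $D_{FC}$ is a continuous map from $K$ to
$[0,\infty]$. It therefore attains a maximum on $K$. By Proposition
\ref{prop}, no maximizer is interior to $\Gamma$. By Lemma \ref{lem:NP},
every maximizing quantizer is an LRT. In particular, the given quantizer is
not a maximizer.

(b) By (a), it suffices to show that a solution has $x<y$. This is immediate
when the constraint is $D_E=\tilde\alpha$. For the inequality constraint,
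consider the quantizer equal to $\epsilon$ on $\{p_1>p_0\}$ and to $0$
elsewhere. For small $\epsilon>0$ it is feasible and has $D_{FC}>0$, so a
solution cannot have $x=y$.
\end{proof}

The cases left out of (b) are trivial. If $\tilde\alpha=0$ or $p_0=p_1$, then
all feasible quantizers have $D_{FC}=0$, and the LRT $\gamma\equiv1$ is
optimal. The proof is now complete, and nothing below is needed for it.


\subsection{Illustrative Example}

Proposition 1 of \cite{NV} asserts that $F$ is convex along the whole curve
when $\rho_{fc}=0$. The following example shows that this is not always so.
Take
\[
 \rho_{fc}=0,\quad \rho_e=10^{-4},\quad (x,y)=(0.0002,\ 0.9999),
\]
and consider the level curve of $D_E$ through this point. Here $c_{fc}=0$ and
$10^{-4}<c_e<1.001\cdot10^{-4}$. From \eqref{eq:weights},
\begin{align*}
 \kappa(y)-\kappa(x)&>0.49, & w(x)&>3300,\\
 0<\kappa'(y)&<11000, & (y-x)\,w(y)&>4900 .
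\end{align*}
Since $w(t)<1/[t(1-t)]$, we also have
\[
 \int_x^y w(t)\,dt<\log\frac{y(1-x)}{x(1-y)}<18,
\]
and so $y'<0.004$ by \eqref{eq:slope}. Substituting in \eqref{eq:F2},
\[
 F''<-0.49\cdot3300+11000\cdot0.004\cdot18=-825 .
\]
The point lies in the region called $\mathcal R_3$ in
\cite[Appendix B]{NV}. Thus the convexity claim fails there, although the
theorem drawn from it is correct.


\subsection{Discussion}

The proof of Theorem \ref{thm} needs a single property of the channels beyond
regularity, namely the strict convexity of $\kappa$, and this is visible from
\eqref{eq:weights}. The second derivative of Eve's curve never appears, and
the sign of its slope takes the place of the slope bounds. Ideal and noisy FC
channels are covered together. So are active and inactive constraints,
because a quantizer is improved on its own level curve. In particular, we do
not invoke the unconstrained result of \cite{Tsitsiklis}.

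Next, we examine the ordering \eqref{eq:order}. If
$0<\rho_{fc}=\rho_e<\frac12$, then $D_{FC}=D_E$, and no strict improvement
along a level curve is possible. LRTs still suffice. Indeed, the leftmost
point of $K$ is not interior to $\Gamma$, since the level curve through an
interior point continues to the left.

If instead $0\le\rho_e<\rho_{fc}<\frac12$ and $p_0\ne p_1$, then no LRT is
optimal for sufficiently small $\tilde\alpha>0$. To see this, note that
\eqref{eq:int} and \eqref{eq:weights} still hold, with $\kappa$ now strictly
increasing on $(0,\frac12]$ and symmetric about $\frac12$. The set $\Gamma$
contains $(0,0)$, $(1,1)$ and points on both sides of the diagonal. Hence the
segment $\{(t,t)\mid\frac14\le t\le\frac34\}$ lies in its interior. Moreover,
$D_E\ge\frac12w(\frac12)(y-x)^2$. For small $\tilde\alpha$, it follows that
every point with $D_E\le\tilde\alpha$ whose interval $[x,y]$ meets
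$[\frac14,\frac34]$ is interior to $\Gamma$. By Lemma \ref{lem:NP} and
\eqref{eq:int}, a feasible LRT then has
$D_{FC}\le\kappa(\frac14)\tilde\alpha$. On the other hand, for small
$\tilde\alpha$ there is a point $(\frac12,y)$ with $\frac12<y<\frac34$ and
$D_E=\tilde\alpha$. This point lies in $\Gamma$ and has
$D_{FC}>\kappa(\frac14)\tilde\alpha$.


\section{Quantizers in the Presence of Non-Identical Sensors and Channels}
\label{sec:general}

Theorem \ref{thm}(a) leaves Eve's divergence unchanged, so it can be applied
to one sensor at a time. We may therefore let the densities, channels and
quantizers differ across the network.

\begin{cor}
Suppose that $0\le\rho_{fc_i}<\rho_{e_i}<\frac12$ for all $i$. Then every
feasible design in Problem \ref{prob:general} can be replaced by a design
consisting of LRTs, with the same $\mathcal D_E$ and no smaller
$\mathcal D_{FC}$.
\end{cor}

\begin{proof}
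Replace each quantizer with $x_i=y_i$ by the LRT $\gamma_i\equiv1$. Apply
Theorem \ref{thm}(a) to each remaining quantizer that is not an LRT. No
$D_{E_i}$ changes and no $D_{FC_i}$ decreases.
\end{proof}


\section{Conclusion}
\label{sec:conclusion}

We gave a short proof that LRTs are optimal binary quantizers under a
constraint on Eve's KL Divergence, when both channels are BSCs and Eve's is
the noisier. The FC's divergence need not be convex along Eve's constraint
curve, but it has no local maximum in the interior of that curve, and this is
enough. Proposition \ref{prop} holds for any two divergences of the form
\eqref{eq:int} with smooth positive weights and strictly convex $\kappa$, so
it may be useful for other channel models. We have not addressed how the
tolerance $\alpha$ should be divided among non-identical sensors.


\end{document}
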